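# Time versus Model Error in Learning Bayesian Networks with Bounded Vertex Cover Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Korhonen and Parviainen showed that Bayesian networks with vertex cover number $k$ can be learned in time $n^{O(k)}$, and that for arbitrary scores the problem is W[1]-hard even with two parents per node. We study how much of this barrier remains when the input is a sample from a distribution on $n$ variables with $d$ values each. Let OPT be the Kullback–Leibler divergence from the distribution to the closest network with vertex cover number at most $k$ and at most $w$ parents per node. For every $\gamma\in[0,1]$, we find a structure with vertex cover number at most $k$, possibly using up to $k$ parents, whose divergence is at most $n^{1-\gamma}\,\mathrm{OPT}+\varepsilon$. The running time is $f(k,d)(n^{\gamma k}+n^w)\operatorname{poly}(n/\varepsilon)$. Thus, for fixed $w$ and $d$, learning is fixed-parameter tractable when the model is correct, with no faithfulness assumption.

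We also prove lower bounds for this trade-off on binary variables. The factor $n^{1-\gamma}$ is W[1]-hard to achieve for every fixed $\gamma>0$, already for $w=2$. Under the randomised strong exponential time hypothesis, the exponent $\gamma k$ cannot be lowered to $(1-\delta)\gamma k$ when $w$ is large in terms of $\delta$ and $\gamma k\ge w+2$. Finally, if $d$ is unbounded, then even the case $\mathrm{OPT}=0$ is W[1]-hard for $w=5$.

## 1 Introduction

A *Bayesian network* describes a joint distribution by a directed acyclic graph and one conditional probability table per variable. To be of use, the network has to be learned from data and then queried, and both problems are NP-hard [4, 6]. Trees avoid both difficulties [5]. A tree-width bound of two or more keeps queries easy, but makes learning NP-hard again [14].

Korhonen and Parviainen [15] proposed to bound instead the *vertex cover number* $k$ of the moralised graph, and found an optimal structure in time $4^kn^{2k+O(1)}$. Harviainen and Koivisto [10] reduced the exponent to $k+O(1)$, and Grüttemeier and Komusiewicz [9] extended polynomial-time learning to bounded dissociation number. Some dependence of the exponent on $k$ appears necessary: the problem is W[1]-hard with two parents per node [15], and W[2]-hard in general [9]. Korhonen and Parviainen asked whether another graph parameter would allow fixed-parameter learning when parent sets are small.

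However, their reduction is free to choose the scores, and it does not address the case where the data come from a distribution in or near the class. Known results on learning from samples do not settle this case either. The learners for bounded tree-width [3, 17] have $k$ in the exponent of $n$. Mokhtarian et al. [16] need only $O(n^2+nw^{k+2})$ independence tests for networks with $w$ parents per node, but they assume faithfulness and correct test results. Closest to our setting, Bhattacharyya et al. [1, Appendix B] learn bounded vertex cover networks by repeatedly sampling structures according to weights. They write the running time as $\exp(k)\operatorname{poly}(n)$. Since weighted sampling over all such structures is at least as hard as the W[1]-hard optimisation problem, we read this as a bound for fixed $k$.

### 1.1 Structure Learning from Samples

We keep the vertex cover number and ask how running time trades against tolerance to model error. For a distribution $P$ and a structure $A$, let $\Delta(A)$ be the minimum of $\mathrm{KL}(P\|Q)$ over networks $Q$ with structure $A$. Let OPT be the minimum of $\Delta(A)$ over structures with vertex cover number at most $k$ and at most $w$ parents per node.

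An *$\alpha$-learner* receives $k$, $w$, $\varepsilon\in(0,1]$ and independent samples from an arbitrary distribution $P$ on $[d]^n$. It returns a structure $A$ together with a vertex cover of size at most $k$, such that with probability at least $2/3$,
$$\Delta(A)\le \alpha\cdot\mathrm{OPT}+\varepsilon .$$
The output may use more than $w$ parents per node. This applies both to our algorithm and to our lower bounds.

**Results: a fixed-parameter algorithm.** For every $\alpha\in[1,n]$, we give an $\alpha$-learner with running time
$$f(k,d)\,\bigl((n/\alpha)^k+n^w\bigr)\,(n/\varepsilon)^{O(1)},$$
where $f$ is computable and the last exponent is an absolute constant (Theorem 10). At $\alpha=1$, this is exhaustive search. At $\alpha=n$, it is a fixed-parameter algorithm for fixed $w$ and $d$, and it reaches divergence $2\varepsilon$ whenever $\mathrm{OPT}\le\varepsilon/n$. Deterministic relations and arbitrarily weak dependencies are allowed.

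**Results: lower bounds.** Let $\alpha=n^{1-\gamma}$ for a fixed $\gamma>0$, and let the variables be binary. For $w=2$, we show that $\alpha$-learning is W[1]-hard, and that it needs time $n^{\Omega(\gamma k)}$ for large $\gamma k$ under the randomised exponential time hypothesis (ETH). Under the randomised strong exponential time hypothesis (SETH), for each $\delta>0$ there is a $w$ for which time $O(n^{(1-\delta)\gamma k})$ is impossible whenever $\gamma k\ge w+2$ (Theorem 12). In this sense, the leading term $\gamma k$ of our exponent is optimal. The bound on $d$ is also needed: without it, learning is W[1]-hard even for $\mathrm{OPT}=0$ and $w=5$ (Theorem 13).

## 2 Preliminaries

**Graphs.** We follow the notation of [15]. The node set is $N$, with $n=|N|$, and $A_v$ is the parent set of $v$ in a directed acyclic graph (DAG) $A$. The *moralised graph* joins two nodes if one is a parent of the other or if they share a child. A *vertex cover* of $A$ is a set meeting every edge of this graph. Let $\mathcal A_{k,w}$ consist of the DAGs with a vertex cover of size at most $k$ and at most $w$ parents per node. We assume $1\le w\le k<n$.

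If $C$ is a vertex cover of $A$, then nodes outside $C$ have all their parents in $C$, and each node of $C$ has at most one parent outside $C$ [15, Lemma 2]. The *core* $U$ consists of $C$ and the parents of its nodes. Thus $|U|\le2|C|$, and every superset of $U$ is closed under taking parents.

**Entropies.** We identify a node $v$ with its variable $X_v$ and use natural logarithms. We write
$$I(v;T\mid S)=H(v\mid S)-H(v\mid S\cup T),\qquad \mathrm{TC}(T\mid S)=\sum_{v\in T}H(v\mid S)-H(T\mid S).$$
For disjoint $S$ and $T$, the *total correlation* $\mathrm{TC}(T\mid S)$ is the divergence from the marginal of $P$ on $S\cup T$ to $P(x_S)\prod_{v\in T}P(x_v\mid x_S)$. It is non-negative and non-decreasing in $T$.

The *cost* of a DAG is $h(A)=\sum_vH(v\mid A_v)$. This is the minimum of $\mathbb E_P[-\ln Q]$ over networks $Q$ with structure $A$, so $\Delta(A)=h(A)-H(N)$. For the empirical distribution of a data set, minimising $h$ is the same as maximising the likelihood score.

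**Stars.** The *star* of a set $S$ is a DAG that is complete on $S$ and gives every other node the parent set $S$. It has vertex cover $S$ and cost $h(S)=H(S)+\sum_{v\notin S}H(v\mid S)$.

**Lemma 1.** *Let $S\subseteq W\subseteq N$.*

(a) *If $C$ is a vertex cover of $A$, then $h(C)\le h(A)$.*

(b) *We have $h(S)-h(W)=\mathrm{TC}(W\setminus S\mid S)+\sum_{v\notin W}I(v;W\mid S)$.*

(c) *If $T\cap W=\emptyset$, then $\mathrm{TC}(T\mid S)\le \mathrm{TC}(T\mid W)+\sum_{v\in T}I(v;W\mid S)$.*

*Proof.* Each table of a network with structure $A$ involves at most one variable outside $C$. These variables are therefore independent given $X_C$, so the network also factorises over the star of $C$. This proves (a). Part (b) follows by expanding the definitions, and (c) follows from $H(T\mid S)\ge H(T\mid W)$. $\square$

**Hellinger distance.** Let $\mathrm{Hel}(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. We use the standard inequalities (see, e.g., [19])
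$$\mathrm{Hel}(p,q)\le \mathrm{KL}(p\|q),\qquad \mathrm{KL}(p\|q)\le(2+\ln M)\,\mathrm{Hel}(p,q)\quad\text{if }p\le Mq. \tag{1}$$

**Subset selection.** We use the following theorem of Deshpande and Rademacher [7]. Given finitely many rational vectors and an integer $m$, one can choose at most $m$ of them in deterministic polynomial time, such that the sum of squared distances from all the vectors to the span of the chosen ones is at most $m+1$ times the corresponding sum for any subspace of dimension at most $m$.

**Complexity assumptions.** As learners are randomised, all assumptions concern bounded-error algorithms. A W[1]-hardness statement means that a fixed-parameter learner would give a randomised fixed-parameter algorithm for clique, which is W[1]-complete [8]. ETH implies that, for some $c_0>0$, 3-colouring of $t$-vertex graphs has no $O(2^{c_0t})$-time algorithm [13]. SETH states that for each $\delta>0$ there is a $w\ge 3$ such that $w$-SAT on $t$ variables has no $O(2^{(1-\delta)t})$-time algorithm [12].

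## 3 Complexity Results

### 3.1 Fixed-parameter Algorithm

The cover of the best network need not be identifiable, as other variables can imitate its nodes, perhaps only in some contexts. We therefore build a short list that contains a usable substitute for each cover node. First we find a set $S$, of size bounded in terms of $k$ and $d$, given which the other variables are nearly independent. Then we show that, apart from a few exceptional variables, two variables with similar conditional distributions given $S$ can replace each other in the cover.

Until Theorem 10, $P$ is the empirical distribution of a data set with $M\ge3$ rows. Put
$$m=d(kd)^w+2k,\qquad s=wm+2k(w+2).$$
Let $h^*$ be the minimum cost of a DAG with at most $s$ parents per node, and let $D(S)=h(S)-h^*$. For the analysis, fix $A\in\mathcal A_{k,w}$, a vertex cover $C$ of size exactly $k$ and its core $U$, and put
$$\theta=h(A)-h^*+n/M .$$
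We write $a\lesssim b$ if $a\le c(\ln M)^c\,b$ for an integer $c$ computable from $k$ and $d$.

We apply $D$ only to sets of size at most $s$, on which it is non-negative. By Lemma 1, $D$ is non-increasing under inclusion, $D(C)\le\theta$, and whenever $|S\cup T|\le s$,
$$\mathrm{TC}(T\setminus S\mid S)+\sum_{v\notin S\cup T}I(v;T\mid S)\le D(S). \tag{2}$$
For $W\supseteq U$ with $|W|\le s$, expanding the definitions gives
$$\Bigl(\sum_{v\in W}H(v\mid A_v)-H(W)\Bigr)+\sum_{v\notin W}I(v;W\mid A_v)+D(W)=h(A)-h^*\le\theta . \tag{3}$$
All three terms on the left are non-negative, the first because $W$ is closed under taking parents.

We regard a map $y$ from the rows to $\mathbb R^d$ as a vector, with $\|y\|^2=\mathbb E|y|^2$. Let $\operatorname{dist}(y,T)$ be its distance to the subspace of functions of $X_T$. For $v\notin T$, define
$$g_{v,T}=\Bigl(\sqrt{P(X_v=a\mid X_T)}\Bigr)_{a\in[d]} .$$

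**Lemma 2.** *If $T\subseteq T'$ and $v\notin T'$, then*
$$\|g_{v,T'}-g_{v,T}\|^2\le I(v;T'\mid T)\lesssim\operatorname{dist}(g_{v,T'},T)^2.$$

*Proof.* The middle term is the expected divergence from $P(X_v\mid X_{T'})$ to $P(X_v\mid X_T)$. Non-zero conditional probabilities are at least $1/M$. Hence, by (1), this term lies between $\|g_{v,T'}-g_{v,T}\|^2$ and $2+\ln M$ times that number.

Now condition on $X_T$, let $Y\ge0$ be a coordinate of $g_{v,T'}$, and let $\sigma=\sqrt{\mathbb EY^2}$ be the same coordinate of $g_{v,T}$. Then $\mathbb E(Y-\sigma)^2=2\sigma(\sigma-\mathbb EY)\le2\operatorname{Var}Y$. Summing over coordinates and averaging over $X_T$ gives $\|g_{v,T'}-g_{v,T}\|^2\le2\operatorname{dist}(g_{v,T'},T)^2$. $\square$

The next lemma is the usual random-order argument for acyclic subgraphs.

**Lemma 3.** *Let $|S|\le s-w$, and for each $v\notin S$ let $T_v\subseteq N\setminus\{v\}$ have size at most $w$. Then $\sum_{v\notin S}I(v;T_v\mid S)\le(w+1)D(S)$.*

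*Proof.* Order $N\setminus S$ uniformly at random. In the star of $S$, add $T_v$ to the parents of $v$ if all of $T_v\setminus S$ precedes $v$. This happens with probability at least $1/(w+1)$, and it lowers the cost by $I(v;T_v\mid S)$. The result is always a DAG with at most $s$ parents per node, so the total decrease is at most $D(S)$. $\square$

The algorithm performs linear algebra on vectors $g_{v,T}$ with entries rounded to multiples of $1/M$. A rounded $g_{v,T}$ is still a function of $X_T$, and the squared rounding errors of $n$ vectors sum to at most $dn/M^2\lesssim\theta$. By the triangle inequality, these errors are absorbed in the estimates below, so we use the same notation for both versions. Sums of empirical entropies can be compared exactly, since $e^{MH(T)}$ is a rational number with $O(M\log M)$ bits.

The first two steps construct $S$.

**Step 1.** For each $v$, find a set $T_v\subseteq N\setminus\{v\}$ of size at most $w$ minimising $H(v\mid T_v)$. Use subset selection to choose at most $m$ of the vectors $g_{v,T_v}$. Let $S_0$ be the union of the corresponding sets $T_v$.

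**Step 2.** For $i=0,\dots,2k-1$, find a set $T\subseteq N\setminus S_i$ of size at most $w+1$ maximising $\mathrm{TC}(T\mid S_i)$, and put $S_{i+1}=S_i\cup T$. Let $S=S_{2k}$.

Note that $|S|\le s-2k$. Step 1 takes care of the nodes outside the core.

**Lemma 4.** *For every $i$ and $W=S_i\cup U$, we have $\sum_{v\notin W}I(v;W\mid S_i)\lesssim\theta$.*

*Proof.* For $v\notin U$, let
$$e_v=H(v\mid A_v)-H(v\mid U\cup T_v)=I(v;U\mid A_v)+I(v;T_v\mid U).$$
By (3) and Lemma 3, $\sum_{v\notin U}e_v\lesssim\theta$. Since $H(v\mid T_v)\le H(v\mid A_v)$, Lemma 2 places both $g_{v,T_v}$ and $g_{v,A_v}$ within distance $\sqrt{e_v}$ of $g_{v,U\cup T_v}$. Thus
$$\sum_{v\notin U}\|g_{v,T_v}-g_{v,A_v}\|^2\lesssim\theta. \tag{4}$$

Consider the space spanned by the $\mathbb R^d$-valued functions of at most $w$ variables of $C$, together with the vectors $g_{u,T_u}$ for $u\in U$. It has dimension at most $m$, and by (4) the squared distances from the vectors $g_{v,T_v}$ to it sum to $\lesssim\theta$. The same therefore holds for the span chosen in Step 1, which consists of functions of $X_{S_0}$. Using (4) again, we get
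$$\sum_{v\notin U}\operatorname{dist}(g_{v,A_v},S_0)^2\lesssim\theta .$$
For $v\notin W$, Lemma 2 and the triangle inequality give
$$I(v;W\mid S_i)\lesssim\operatorname{dist}(g_{v,W},S_i)^2\le2I(v;W\mid A_v)+2\operatorname{dist}(g_{v,A_v},S_0)^2 .$$
Summing over $v$ and using (3) completes the proof. $\square$

Up to $2k$ core variables may still be dependent given $S_i$, and we cannot afford to inspect all sets of that size. The parent bound ensures that such dependence is visible on $w+1$ variables. For the final guarantee, the following estimate must be linear in $\tau$.

**Lemma 5.** *Let $Y=U\setminus S_i$. If $\mathrm{TC}(T\mid S_i)\le\tau$ for all $T\subseteq Y$ with $|T|\le w+1$, then $\mathrm{TC}(Y\mid S_i)\lesssim\theta+\tau$.*

*Proof.* We work with distributions on the variables $W=S_i\cup U$. Define
$$Q(x)=P(x_{S_i})\prod_{u\in Y}P(x_u\mid x_{S_i}),\qquad R(x)=\prod_{v\in W}\Bigl(\bigl(1-\tfrac1M\bigr)P(x_v\mid x_{A_v})+\tfrac1{dM}\Bigr),$$
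taking undefined conditional distributions to be uniform. By (3), $\mathrm{KL}(P\|R)\le h(A)-h^*+2n/M\le2\theta$.

On the support of $Q$, which contains that of $P$, let $\varphi=\ln(R/Q)$. Then $|\varphi|\le b$ for $b=s\ln(dM)$. Put $\rho^2=\mathbb E_Q\varphi^2$. We have $\mathbb E_Qe^\varphi\le1$, and $e^x\ge1+x+x^2/(2+b)$ for $x\ge-b$. Hence
$$\mathbb E_Q\varphi\le-\rho^2/(2+b).$$

Given $X_{S_i}$, the distribution $Q$ is a product, and $\varphi$ is a sum of functions of at most $w+1$ variables each. Take its Hoeffding decomposition [11],
$$\varphi=\sum_{T\subseteq Y}\varphi_T,\qquad \varphi_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,\mathbb E_Q[\varphi\mid X_{S_i\cup T'}].$$
The terms are orthogonal under $Q$, so $\mathbb E_Q\varphi_T^2\le\rho^2$. They vanish for $|T|>w+1$, and otherwise $|\varphi_T|\le2^{w+1}b$.

For $|T|\le w+1$, let $p$ and $q$ be the marginals of $P$ and $Q$ on $S_i\cup T$. Then $\mathrm{Hel}(p,q)\le\tau$ by (1). From the identity $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ and the Cauchy–Schwarz inequality,
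$$\mathbb E_P\varphi_T-\mathbb E_Q\varphi_T\le2\rho\sqrt\tau+2^{w+1}b\tau .$$
There are at most $4^k$ sets $T$, so
$$\mathrm{TC}(Y\mid S_i)=\mathrm{KL}(P\|R)+\mathbb E_P\varphi\le2\theta-\frac{\rho^2}{2+b}+4^k\bigl(2\rho\sqrt\tau+2^{w+1}b\tau\bigr).$$
The two terms involving $\rho$ sum to at most $16^k(2+b)\tau$. $\square$

**Lemma 6.** *We have $D(S)\lesssim\theta$.*

*Proof.* Lemma 1(b) with $W=S_i\cup U$, together with (3) and Lemma 4, gives
$$D(S)\le D(S_i)\lesssim\theta+\mathrm{TC}(U\setminus S_i\mid S_i)$$
for every $i$. If each set added in Step 2 meets $U$, then $U\subseteq S_{2k}$ and we are done. Otherwise, some set $T=S_{i+1}\setminus S_i$ is disjoint from $W=S_i\cup U$. By Lemma 1(c), (2), (3) and Lemma 4,
$$\mathrm{TC}(T\mid S_i)\le D(W)+\sum_{v\in T}I(v;W\mid S_i)\lesssim\theta .$$
Since $T$ was a maximiser, Lemma 5 applies with $\tau\lesssim\theta$. $\square$

It remains to bring the size of the cover down to $k$. From now on, write $g_v=g_{v,S}$ for $v\notin S$. Let $r\ge1$ be an integer, to be chosen later.

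**Step 3.** Let $K$ be the union of $S$ and the following three sets.

- *Dependent nodes.* For $u\notin S$, let $\beta_u$ be the maximum of $I(u;T\mid S)$ over $T\subseteq N\setminus\{u\}$ with $|T|\le w$. Let $Z$ consist of the $r$ nodes with the largest $\beta_u$, or of all nodes outside $S$ if there are fewer.
- *Outliers.* Start with $V=N\setminus S$ and repeat the following $k+1$ times. Form $G=\sum_{v\in V}g_vg_v^{\top}$, compute the leverage scores $\ell_u=g_u^\top G^{+}g_u$ using the pseudoinverse $G^+$, and delete from $V$ all nodes with $\ell_u>1/(2k)$. Let $O$ be the set of deleted nodes.
- *Representatives.* The *type* of a node $u\notin S\cup Z\cup O$ is the table of values $\lceil\log_2P(X_u=a\mid X_S=x)\rceil$, where $a\in[d]$, $x$ occurs in the data, and $\log_20=-\infty$. Take $k$ nodes of each type, or all of them if there are fewer.

The leverage scores in one round sum to the rank of $G$, which is at most $d^{|S|+1}$. Hence $|O|\le 2k(k+1)d^{|S|+1}$. There are at most $(2+\log_2M)^{d^{|S|+1}}$ types. Therefore $|K|\lesssim r$.

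**Lemma 7.** *The following bounds hold.*

(a) *$\sum_{v\notin S\cup U}\|g_v-g_{v,A_v}\|^2\lesssim\theta$.*

(b) *$\operatorname{dist}(g_v,C)^2\lesssim\theta$ for every $v\notin S\cup(C\cap O)$.*

*Proof.* For (a), compare both vectors with $g_{v,S\cup U}$ and apply Lemma 2, (2), (3) and Lemma 6. Comparing $g_v$ and $g_{v,C}$ with $g_{v,S\cup C}$ in the same way gives
$$\sum_{v\notin S\cup C}\operatorname{dist}(g_v,C)^2\le2D(S)+2D(C)\lesssim\theta. \tag{5}$$
This proves (b) for $v\notin C$.

One of the $k+1$ rounds deletes no node of $C$. Consider $V$ and $G$ at the start of that round. By Cauchy–Schwarz, $g_ug_u^\top\preceq\ell_uG$ for $u\in V$. Since $\operatorname{dist}(\cdot,C)^2$ is a positive semidefinite quadratic form, every $u\in C\cap V$ satisfies
$$\operatorname{dist}(g_u,C)^2\le\frac1{2k}\sum_{v\in V}\operatorname{dist}(g_v,C)^2 .$$
Thus the nodes of $C\cap V$ contribute at most half of the sum on the right, and their contribution is bounded by (5). As $C\setminus(S\cup O)\subseteq V$, this proves (b). $\square$

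**Lemma 8.** *There is a set $C'\subseteq K$ with $|C'|=k$ and $D(C')\lesssim(1+n/r)\theta$.*

*Proof.* Let $C_1=C\setminus K$. A type containing $j\ge1$ nodes of $C_1$ has $k$ representatives, at most $k-j$ of which lie in $C$. Hence there is a type-preserving injection $\pi$ from $C_1$ to representatives outside $C$. Extend $\pi$ by the identity on $C\cap K$, and let $C'=\pi(C)$.

We first show that $\pi$ preserves good predictors. Let $B\subseteq C$ and $v\notin S$, and let $\psi\colon[d]^B\to\mathbb R^d$ satisfy $|\psi|\le1$. We claim that
$$\operatorname{dist}(g_v,C')^2\lesssim\|g_v-\psi(X_B)\|^2+\tau_B, \tag{6}$$
where $\tau_B=\theta/r$ if $|B|\le w$, and $\tau_B=\theta$ otherwise.

Put $B_0=B\setminus C_1$ and $B_1=B\cap C_1$. Let $\mu$ be the distribution of $(X_{S\cup B_0},X_{B_1})$, and let
$$\nu(x)=P(x_{S\cup B_0})\prod_{u\in B_1}P(x_u\mid x_S).$$
Define $\mu'$ and $\nu'$ on the same space by using $X_{\pi(u)}$ in place of $X_u$ for $u\in B_1$. Equality of types gives $\nu'\le2^k\nu$.

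By the chain rule, $\mathrm{KL}(\mu\|\nu)$ and $\mathrm{KL}(\mu'\|\nu')$ are sums of at most $k$ terms $I(u;T\mid S)$ with $u\notin S\cup Z\cup T$ and $|T|<|B|$. Each term is at most $D(S)$ by (2). If $|B|\le w$, each term is also at most $\beta_u$, and $\beta_u\le(w+1)D(S)/r$ by Lemma 3 and the choice of $Z$. So both divergences are $\lesssim\tau_B$.

The function $\Phi=|g_v(x_S)-\psi(x_B)|^2$ takes values in $[0,4]$. Any two distributions satisfy $p\le2q+2(\sqrt p-\sqrt q)^2$, and hence $\mathbb E_p\Phi\le2\mathbb E_q\Phi+8\,\mathrm{Hel}(p,q)$. Applying this twice and using (1),
$$\mathbb E_{\mu'}\Phi\lesssim\mathbb E_{\nu'}\Phi+\tau_B\lesssim\mathbb E_{\nu}\Phi+\tau_B\lesssim\mathbb E_\mu\Phi+\tau_B .$$
The left side is the squared distance from $g_v$ to a function of $X_{C'}$, so (6) follows.

Now consider the nodes $v\notin S\cup C'$. If $v\notin U$, apply (6) with $B=A_v$ and $\psi=g_{v,A_v}$. For the at most $2k$ other nodes, apply it with $B=C$ and $\psi=\mathbb E[g_v\mid X_C]$; these nodes are outside $C\cap O$, because $C\cap O\subseteq C'$. In both cases, set $\psi=0$ on configurations absent from the data. Lemma 7 gives
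$$\sum_{v\notin S\cup C'}\operatorname{dist}(g_v,C')^2\lesssim(1+n/r)\theta .$$
By Lemma 2,
$$I(v;S\mid C')\lesssim\operatorname{dist}(g_{v,S\cup C'},C')^2\le2I(v;C'\mid S)+2\operatorname{dist}(g_v,C')^2.$$
Summing, and using (2) and Lemma 6, we obtain
$$\Sigma:=\sum_{v\notin S\cup C'}I(v;S\mid C')\lesssim(1+n/r)\theta .$$

By Lemma 1(b), $D(C')=D(S\cup C')+\Sigma+\mathrm{TC}(S\setminus C'\mid C')$. The first term is at most $D(S)$, so only the last term remains. The set $S\setminus C'$ is disjoint from $C\cup C'=C_1\cup C'$. Lemma 1(c) and (2) therefore give
$$\mathrm{TC}(S\setminus C'\mid C')\le D(C\cup C')+\sum_{v\in S\setminus C'}I(v;C_1\mid C').$$
Here $D(C\cup C')\le D(C)\le\theta$. Each of the at most $s$ summands is bounded by
$$H(C_1\mid C')-H(C_1\mid S\cup C')\le\sum_{u\in C_1}I(u;S\mid C')+\mathrm{TC}(C_1\mid S\cup C')\le\Sigma+D(S).$$
This completes the proof. $\square$

**Step 4.** Try all $C'\subseteq K$ with $|C'|\le k$, and return the star of smallest cost.

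Let $\lambda$ be an integer upper bound, of the form $c\lceil\log_2 M\rceil^c$, for the factor hidden in Lemma 8. Given $\alpha\in[1,n]$, choose $r=\lceil2\lambda n/\alpha\rceil$. If $r\ge n$, then $K=N$, and Step 4 considers $C$ itself, with $D(C)\le\theta$. Otherwise, $\lambda(1+n/r)\le2\lambda n/r\le\alpha$. In both cases, the output satisfies $D(C')\le\alpha\theta$.

Up to a factor depending on $k$ and $d$, Steps 1–3 take time $n^w(nM)^{O(1)}$. Step 4 tries at most $(|K|+1)^k\lesssim(n/\alpha)^k$ sets, and the logarithmic factor is absorbed by $(\ln M)^c\le c!\,M$. We have proved the following.

**Theorem 9.** *Given a data set with $M\ge3$ rows and a number $\alpha\in[1,n]$, one can find, in deterministic time $f(k,d)((n/\alpha)^k+n^w)(nM)^{O(1)}$, a set $C'$ of size at most $k$ such that*
$$h(C')-h^*\le\alpha\,\bigl(h(A)-h^*+n/M\bigr)\qquad\text{for all }A\in\mathcal A_{k,w}.$$

This guarantee involves only entropies of at most $s+1$ variables, so it transfers from a sample to its source.

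**Theorem 10.** *For every $\alpha\in[1,n]$, there is an $\alpha$-learner that uses $f(k,d)(n/\varepsilon)^{O(1)}$ samples and runs in time $f(k,d)((n/\alpha)^k+n^w)(n/\varepsilon)^{O(1)}$, for a computable function $f$.*

*Proof.* Let $\zeta=\varepsilon/(8n^2)$ and $\eta=(\zeta/d^{s+1})^2$. Draw $M=\Theta(s\log(nd)/\eta^2)$ samples, with $M\ge2n^2/\varepsilon$. By Hoeffding's inequality and a union bound, with probability at least $2/3$ all marginal probabilities of at most $s+1$ variables are estimated within $\eta$. Since $|x\ln x-y\ln y|\le\sqrt{|x-y|}$ for $x,y\in[0,1]$ with $|x-y|\le1/2$, the corresponding entropies are estimated within $\zeta$.

The empirical and true costs of any DAG with at most $s$ parents per node then differ by at most $2n\zeta$. Let $A$ attain OPT. No true cost is below the true joint entropy, so the empirical costs satisfy $h(A)-h^*\le\mathrm{OPT}+4n\zeta$. Theorem 9 gives
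$$h(C')-h(A)\le(\alpha-1)(\mathrm{OPT}+4n\zeta)+\alpha n/M .$$
Returning to true costs, the star of $C'$ has divergence at most $\alpha(\mathrm{OPT}+4n\zeta)+\alpha n/M\le\alpha\,\mathrm{OPT}+\varepsilon$. $\square$

### 3.2 Lower Bounds

In the algorithm, the factor $n/r$ arises because an error in one substitute is paid for by all of its children. We now show that this loss is inherent. We encode constraints as functional dependencies in a table, as in hardness proofs for dependency detection in databases [2], and copy the dependent columns many times.

All our reductions pass through one problem. An instance of *box avoidance* has disjoint non-empty sets $V_1,\dots,V_k$ and a list of *boxes*. A box consists of a set $J\subseteq[k]$ and subsets $F_i\subseteq V_i$ for $i\in J$; its *arity* is $|J|$. A *solution* is a set $\{c_1,\dots,c_k\}$ with $c_i\in V_i$ such that every box has an index $i\in J$ with $c_i\notin F_i$.

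We use the following observation twice. Let $P$ be uniform on $M$ rows, and let $C$ be a vertex cover of $A$. If two rows agree on $C$ but differ on a variable $y$ that occurs in $L$ identical columns, then
$$\Delta(A)\ge h(C)-H(N)=\mathrm{TC}(N\setminus C\mid C)\ge(L-1)H(y\mid C)\ge(L-1)\,\frac{2\ln2}{M}. \tag{7}$$
Indeed, no copy of $y$ lies in $C$, and the last inequality follows by also conditioning on whether the row is one of these two.

**Lemma 11.** *Let $2\le w\le k-2$ and $L\ge2$. Given a box avoidance instance with $b$ boxes of arity $w$ and $n_0=\sum_i|V_i|$, one can construct a binary table with $n=n_0+L\binom kw$ columns and $M=b+\binom kw+\binom k{w-1}$ rows, such that the following hold for the uniform distribution on its rows.*

(a) *If the instance has a solution, then $\mathrm{OPT}\le n_0\ln2$.*

(b) *If $\Delta(A)<L\ln2/M$, then every vertex cover of $A$ of size at most $k$ is a solution.*

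*Proof.* There is one column for each element of each $V_i$. For each $J\subseteq[k]$ of size $w$, there are also $L$ copies of a *target* column $y_J$. The rows are as follows, with all unspecified entries equal to zero.

- For each $J\subseteq[k]$ of size $w-1$ or $w$, the row $R_J$ has ones on $\bigcup_{i\in J}V_i$. If $|J|=w$, it also has ones on the copies of $y_J$.
- For each box, there is a row with ones on $\bigcup_{i\in J}F_i$.

(a) Let $\{c_1,\dots,c_k\}$ be a solution. For $|J|=w$, the conjunction of the columns $c_i$ with $i\in J$ is one on $R_J$ and zero on every other row $R_{J'}$. It is also zero on the box rows, because the solution avoids every box. Thus it equals $y_J$. Give each copy of $y_J$ the parents $\{c_i:i\in J\}$, and give the other nodes no parents. This DAG has the solution as a vertex cover, lies in $\mathcal A_{k,w}$, and has cost at most $n_0\ln2$.

(b) Let $C$ be such a cover. By (7), rows that agree on $C$ agree on all targets. Suppose that $C$ misses exactly $j\ge1$ of the sets $V_i$. Then $C$ contains at most $j$ target columns. If $V_i$ is missed, $i\in J$ and $|J|=w$, then $R_J$ and $R_{J\setminus\{i\}}$ differ only on $V_i$ and on the copies of $y_J$, so $C$ contains a copy of $y_J$. The number of such sets $J$ is at least
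$$\frac jw\binom{k-1}{w-1}=\frac jk\binom kw>j,$$
which is a contradiction.

Hence $C=\{c_1,\dots,c_k\}$ with $c_i\in V_i$. If some box had $c_i\in F_i$ for all $i\in J$, then its row would agree with $R_J$ on $C$ but not on $y_J$. So $C$ is a solution. $\square$

**Theorem 12.** *Let $\gamma\in(0,1]$ be a fixed rational number, and consider $n^{1-\gamma}$-learners for binary variables with $\varepsilon=1$.*

(a) *For $w=2$, the learning problem is W[1]-hard in the parameter $k$.*

(b) *Under randomised ETH, there are absolute constants $c,k_0>0$ such that, for $w=2$ and any fixed $k$ with $\gamma k\ge k_0$, no learner runs in time $O(n^{c\gamma k})$.*

(c) *Under randomised SETH, for every $\delta>0$ there is a $w$, depending only on $\delta$, such that for any fixed $k$ with $\gamma k\ge w+2$, no learner runs in time $O(n^{(1-\delta)\gamma k})$.*

*Proof.* Apply Lemma 11 with $L=\lceil(2^{k+2}n_0M)^{1/\gamma}\rceil$. Then $L\ge n_0$ and $n\le2^kL$. If the instance has a solution, we have
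$$n^{1-\gamma}\,\mathrm{OPT}+1\le2^{k+1}L^{1-\gamma}n_0\ln2<L\ln2/M .$$
So a learner run on random rows of the table returns a solution with probability at least $2/3$, and checking the returned cover decides the instance. For fixed $k$, we have $n=O((n_0M)^{1/\gamma})$.

(a) To look for a $k$-clique, with $k\ge4$, let each $V_i$ be a copy of the vertex set. For all $i<j$, forbid each ordered pair of equal or non-adjacent vertices by a box with two singleton sides. Both $n_0$ and $M$ are polynomial in the size of the instance, so this is a parameterised reduction.

(b) To 3-colour a graph on $t$ vertices, split the vertices into $k$ groups of size at most $\lceil t/k\rceil$. This is the grouping technique used by Pătraşcu and Williams [18]. Let $V_i$ consist of all assignments of colours to group $i$. For each edge and colour, the choices giving both endpoints that colour form a box of arity at most two. We pad its arity by adding indices with $F_i=V_i$.

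Now $n_0M\le3^{t/k}\operatorname{poly}(t)$, and the table is built in time $n\operatorname{poly}(t)$. If $c\gamma k\ge1$, a learner with running time $O(n^{c\gamma k})$ therefore decides 3-colourability in time $3^{ct}\operatorname{poly}(t)$. This contradicts ETH for a sufficiently small $c$, and we may take $k_0=\max(4,1/c)$.

(c) We may assume $\delta\le1/2$. Choose $w$ so that $w$-SAT has no $O(2^{(1-\delta/2)t})$-time algorithm. Group the $t$ variables as in (b), and let $V_i$ consist of the truth assignments to group $i$. For each clause, choose $w$ groups that together contain its variables, and let $F_i$ consist of the assignments that satisfy none of its literals. There are $O(t^w)$ distinct clauses, so $n_0M\le2^{t/k}\operatorname{poly}(t)$. A learner with running time $O(n^{(1-\delta)\gamma k})$ would decide satisfiability in time $2^{(1-\delta)t}\operatorname{poly}(t)$, a contradiction. $\square$

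The distributions above are not exactly in the class, which by Theorem 10 is unavoidable for binary variables. With large domains, hardness needs no model error at all.

**Theorem 13.** *Suppose that an algorithm with running time $f(k)(nd/\varepsilon)^{O(1)}$ meets the guarantee of a learner for $w=5$ on all distributions with $\mathrm{OPT}=0$. Then clique has a randomised fixed-parameter algorithm.*

*Proof.* Start from the instance in the proof of Theorem 12(a). Replace each index by a path of copies that are constrained to be equal, and attach each original pairwise constraint to its own copy. This gives an equivalent instance with $\kappa$ sets, where $\kappa$ is at most the square of the clique size. Each set has at least two elements, each box has two singleton sides, and the index pairs of the boxes form a graph of maximum degree three. For each $i$, add a box with $J=\{i\}$ and $F_i=\emptyset$; this does not change the solutions.

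For each box $B$, create rows $(B,0)$ and $(B,1)$. A variable $z$ takes the value $B$ on both. For $u\in V_i$, a binary variable $u$ equals one exactly on those rows $(B,1)$ whose box has $i\in J$ and $u\notin F_i$. Finally, duplicate every column. Let $M$ be the number of rows, and set $k=\kappa+1$ and $\varepsilon=1/M$. We show that a solution implies $\mathrm{OPT}=0$, and that a cover of size at most $k$ of any DAG with $\Delta\le\varepsilon$ yields a solution.

($\Rightarrow$) Given a solution, use the cover $\{z,c_1,\dots,c_\kappa\}$ and assign parents as follows.

- The node $z$ is a root and the only parent of its duplicate.
- The parents of $c_i$ are $z$ and the nodes $c_j$ for the neighbours $j<i$ of $i$.
- Every other column arising from $V_i$ has the parents $z$, $c_i$ and $c_j$ for all neighbours $j$ of $i$.

Each node has at most five parents. Given $z=B$, each binary column is either constantly zero or equal to the second coordinate of the row. The latter is possible only for indices of $B$, and it holds for at least one $c_i$. Hence every node outside the cover is a function of its parents, and each $c_i$ is independent of the earlier cover nodes given its parents. Thus $\Delta=0$.

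($\Leftarrow$) If $\Delta(A)\le1/M$, then by (7) with $L=2$, the cover distinguishes any two different rows. The rows $(B,0)$ force it to contain a copy of $z$. The two rows of the box added for $i$ force it to contain a column from $V_i$. These account for all $k$ nodes of the cover. For an original box $B$, the rows $(B,0)$ and $(B,1)$ are different, so one of the chosen columns is one on $(B,1)$. This means that the chosen elements avoid $B$. $\square$

## 4 Discussion

For bounded domains and parent sets, the W[1]-hardness of learning bounded vertex cover networks from samples is caused by model error. A correct model can be learned in fixed-parameter time. With an incorrect one, our algorithm reduces the factor $n$ in front of OPT to $n/r$ at a multiplicative cost of $r^k$ in time, and under SETH the exponent $k$ is asymptotically optimal as the parent bound grows.

The algorithm has several limitations. It finds a network of small divergence, which need not be the generating structure. For fixed $w$ and $d$, our bound on $f$ is doubly exponential in $k^w$, so we make no claim of practicality. Moreover, the output may have $k$ parents per node, and we do not know whether the same guarantee is possible with $w$ parents.

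Two further questions remain open. First, for $w=2$, our bounds determine the exponent only up to a constant factor. Second, the lower bounds require a cover of size at most $k$. In contrast, Lemma 6 loses only a polylogarithmic factor with a cover of size $O(k^w)$, for fixed $k$, $w$ and $d$. It would be interesting to know how much the cover must grow before the polynomial loss disappears.
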